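# The Exact Value of Reference Models in Adaptive Learning of Random Permutation Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive active automata learning uses reference models to reduce the number of inputs sent to a black-box system. We determine the largest possible reduction for random permutation Mealy machines over fixed alphabets. Learners have unbounded computation and may choose each input after seeing the previous output. For n states and any side information about the transitions, the optimal expected number of inputs equals the conditional entropy of the transition structure, up to o(n log n). We evaluate this entropy for one or two randomly mutated references, and for exact references over subalphabets. With k inputs, a mutated reference improves the leading term if and only if it keeps more than a fraction 1/(2k−1) of the transitions. On these machines, adaptive L# with a perfect reference uses more inputs than an optimal learner with no reference.

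## 1 Introduction

*Active automata learning* infers a state machine by experimenting with a system under learning (SUL). In *adaptive* learning, the learner also receives *reference models*, such as earlier versions of the SUL. Kruger, Junges and Rot [1] recently introduced adaptive L# (AL#), which matches discovered states against the states of one or more references. They evaluate it on randomly mutated machines, among others, and report savings of up to two orders of magnitude in the number of inputs.

Their analysis does not say how much a reference can save, because their complexity bound does not involve the similarity between reference and SUL. They also leave open how similar a reference must be before it is worth following.

We answer these questions for SULs in which every input is a random permutation of the states and the outputs are random. A reference with a fixed fraction of wrong transitions changes the cost by at most a constant factor. We therefore need lower and upper bounds with the same leading constant.

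*Contributions.* All results concern random permutation machines over fixed alphabets, and learners with unbounded computation.

- We prove that the optimal number of inputs is a conditional entropy (Theorems 4.1 and 5.6). The main work is a learner that spends almost no inputs on reaching states or on confirming predictions.
- We compute the value of one or two mutated references and find a sharp threshold for usefulness. No fixed number of independently mutated and renamed references lowers it (Theorem 6.3).
- We compute the value of exact references over different alphabets (Theorem 6.4).
- We show that AL# exceeds the optimum by a factor that is unbounded as the reference improves (Theorem 7.1).

*Related work.* Adaptive learning originates with Groce, Peled and Yannakakis [2]. Huistra, Meijer and van de Pol [3] study experimentally when it pays off. AL# extends L# [4] and has since been used for fingerprinting [5]. The lower bounds in [6,7] count queries in the worst case, without references.

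Identifying states of random machines by short experiments is classical [8]. Freund et al. [9] use random labels as signatures, and Rivest and Schapire [10] exploit the fact that permutation machines never merge states. We use both ideas. Our guessing rule resembles variable-length coding with feedback [11], and Lemma 5.3 is an averaging argument in the style of Han [12]. We know of no earlier determination of the optimal leading constant for the number of inputs, even without references.

Section 6 is related to the alignment of correlated random graphs. There, tree components of the common subgraph obstruct alignment [13], and its dense parts reveal correlation [14]. See [15] for more than two graphs. The same distinction drives our calculation. In those problems all graphs are given, whereas here one of them must be discovered by experiments.

## 2 Overview

Let the SUL have n states and k inputs. Logarithms are taken to the base of the number of outputs, so one input reveals at most one unit of information.

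*What must be learned.* A spanning tree of the SUL has a description of length O(n), since state names are irrelevant. Each of the other (k−1)n+1 transitions closes a cycle and costs about log n. Learning from scratch thus needs about (k−1)n log n inputs.

*What a reference provides.* Suppose that a reference keeps each transition with probability s. The kept transitions form an undirected graph. Its small tree components are nearly worthless, because the same trees occur all over an unrelated machine. Each independent cycle saves log n inputs. Linearly many independent cycles appear exactly when s > 1/(2k−1).

*Example.* The table gives the optimal number of inputs for k = 2, divided by n log n, in the limit. With two outputs, AL# needs at least 2 in every cell.

| References | s = 1/3 | s = 1/2 | s = 3/4 | s = 9/10 |
|---|---|---|---|---|
| none | 1 | 1 | 1 | 1 |
| one | 1 | 0.910 | 0.496 | 0.200 |
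| two, unrelated state names | 1 | 0.820 | 0.165 | 0.021 |
| two, common state names | 0.836 | 0.496 | 0.125 | 0.020 |

*Reaching the bound.* A typical access sequence has length Ω(log n), and so does a conclusive test of a predicted target. An optimal learner can afford neither for every transition. Ours visits many transitions after each reset and accepts likely targets on little evidence. It then finds all its mistakes by a shared test.

*Outline.* Section 3 fixes the model. Sections 4 and 5 give the lower and upper bound, Section 6 evaluates them, and Section 7 treats AL#. Proofs are in the appendices.

## 3 Preliminaries

Fix an input alphabet I of size k ≥ 2 and an output alphabet O with |O| ≥ 2. Logarithms, entropy H and mutual information MI use base |O|. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as n → ∞.

**Definition 3.1.** The *random permutation machine* 𝒮 has states Q = {1,…,n} and initial state q₀ = 1. The maps δ(·,i), for i ∈ I, are uniformly random permutations. The outputs λ(q,i) are uniform in O. All these choices are independent.

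A *transition* is a pair (q,i), with *source* q and *target* δ(q,i). We write q·w for the state reached from q by the word w, and λ(q,w) for the output word. Let [δ] be the class of δ under renamings of the states that fix q₀.

**Definition 3.2.** *Side information* is a finitely valued random variable Z such that (δ,Z) is independent of λ. A *learner* knows n and the joint distribution, receives Z, and may toss coins. It sends inputs one at a time, sees each output immediately, and may reset 𝒮 for free. Its *cost* is the number of inputs sent. It is *successful* if w.h.p. it returns a machine equivalent to 𝒮.

As in the experiments of [1], inputs spent on testing hypotheses count towards the cost.

Fix two different inputs a and b, and let D = ⌈3 log n⌉. The *signature* of q is λ(q,a^D). A state is *regular* if its a-cycle has length at least log² n. A *lazy word* is a concatenation of ⌈C log n⌉ independent pieces, each empty with probability 1/2 and otherwise a uniform input. Here C is a sufficiently large constant.

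**Lemma 3.3.** Fix θ > 0. W.h.p., 𝒮 is strongly connected and minimal, and:

- **(P1)** There are at most log² n a-cycles and at most log³ n non-regular states.
- **(P2)** No regular state shares its signature with another state.
- **(P3)** For all q and q′, a lazy word leads from q to q′ with probability at least 1/(2n).
- **(P4)** Every nonempty set V of at most n/log n states contains the source and target of fewer than (1+θ)|V| transitions.

Moreover, H([δ]) = (k−1+o(1)) n log n.

## 4 A Lower Bound for Every Learner

**Theorem 4.1.** Let Z be side information, and let Y be any random variable with H(Y) = o(n log n). Every successful learner that receives Z and Y has expected cost at least

$$H([\delta]\mid Z)-o(n\log n).$$

The variable Y may depend on the outputs and on the learner's coins. For instance, it can contain:

- all outputs and initial states of a fixed number of n-state references;
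- a prefix-closed state cover of 𝒮 with n words;
- the answers to o(n) equivalence queries with counterexamples of length O(log n).

By the next section, none of these changes the leading term of the optimal cost.

## 5 A Learner that Meets the Bound

Fix ε with 1/ε an integer greater than 1, and define the constants

$$T=\varepsilon^{-2},\qquad \eta=\varepsilon^4,\qquad d=8\eta^{-2},\qquad h=6d\varepsilon^{-2}.$$

In this section and Appendix B, n is large in terms of ε, and constants in O(·) depend only on k and |O|.

### 5.1 Naming the States

The learner draws ⌈εn⌉ lazy words. The states that they reach from q₀ are the *samples*. The *base* of an a-cycle of regular states is its first sample, if it has one. A state on such a cycle is *named* by the index of that sample and its a-distance from it. The *chart* lists the indices of the bases and the lengths of their cycles.

For a transition t with a named source, let X_t be the name of its target, or ⊥ if the target has no name.

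**Lemma 5.1.** W.h.p., all regular states are named, and O(εn log n) inputs give the learner the chart, the signatures of all named states, and an access sequence of length O(ε⁻¹ log n) for each.

A *direct query* for t = (q,i) sends the access sequence of q followed by ia^D. By (P2), it reveals X_t and λ(t). It costs O(ε⁻¹ log n).

### 5.2 Chains

Starting at its base, cut each named cycle into *cells* of h consecutive states, with the last cell absorbing the remainder. Cells have fewer than 2h states. W.h.p. their number m lies between n/(4h) and n/h. Each cell has a successor and a predecessor along its cycle.

For j ∈ {1,…,6}, the *j-portals* of a cell are the b-transitions of its states at offsets (j−1)d,…,jd−1. There are at most ε²n portals, and the learner queries them all directly.

A cell c is *j-linked* to c′ if a j-portal of the successor of c leads into the predecessor of c′. The learner then knows a word of length at most 8h from any given state of c to any given state of c′. This word uses a-transitions and that one portal. We call it a *j-hop*.

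Suppose that the learner must process a set U of transitions. Processing a transition normally leaves it with a *believed state*, which may be wrong. It works in *j-chains*, as follows, until U is exhausted.

1. Reset, and access the source of an unprocessed member of U.
2. Process that member.
3. If the chain has fewer than T members and a j-hop leads from the believed state to an unprocessed source, send this hop and return to step 2. Otherwise end the chain.

**Lemma 5.2.** W.h.p. the following holds for every j and every such run. Suppose that each cell contains the sources of at most w members of U. Suppose also that, apart from f exceptions, all members yield believed states, with at most w in each cell, counted with multiplicity. Then there are at most |U|/T + 2ηmw + f + 1 chains.

### 5.3 Guessing and Checking

Consider the transitions with a named source that are neither a-transitions nor portals. Assign each independently and uniformly to one of 1/ε *batches*. The batches are handled in order.

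Let W consist of Z, the sample words and the chart. Let p_t be the conditional distribution of X_t given W, the assignment to batches, and the true values X_{t′} in earlier batches. The learner can compute p_t if it has learned those batches correctly. Importantly, p_t does not depend on λ.

**Lemma 5.3.** $\mathbb E\sum_t \log(1/p_t(X_t))\le H([\delta]\mid Z)+\varepsilon kn\log(n+1)$.

Put g = ⌈ε log n⌉. For a named state z, let ℓ_t(z) be the least multiple of g that is at least

$$g+\min\{\log(1/p_t(z)),\ \log n\}.$$

The learner applies three rules to each batch.

**Rule (G): Guessing.** Process the batch in 1-chains. For t = (q,i), send i and then repeat a. Stop after ℓ copies of a as soon as their outputs equal λ(z,a^ℓ) for a named z with ℓ_t(z) = ℓ. Then z is the *guess* for t, and the believed state is z·a^ℓ. If this has not happened after D copies, end the chain without a guess.

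**Rule (C): Checking.** Query directly every transition that has no guess, or that has the same input and guess as another one in the batch. Each cell now contains fewer than 2hk sources and fewer than 2hk guesses of the remaining transitions. Split these transitions greedily into 4hk *groups*, each having at most one source and one guess per cell.

For every group and every j ∈ {1,…,6}, process the group in j-chains. Here, processing (q,i) just sends i, and the believed state is the guess. At the end of each chain, send a^D. The chain *passes* if the outputs are the signature of the believed state.

**Rule (R): Repair.** Query directly all members of each chain that did not pass. Whenever a query exposes a wrong guess, also query all members of the six checking chains that contain it. No transition is queried twice.

Let ν = Tn^{1−ε/2}.

**Lemma 5.4.** W.h.p., every batch U that starts with correct values for all earlier batches has at most ν wrong or missing guesses, and Rule (G) costs at most

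$$\sum_{t\in U}\log(1/p_t(X_t))+O(\varepsilon|U|\log n+\varepsilon^2n\log n).$$

Two errors in a checking chain can cancel. However, errors that survive all six rounds would force a small dense subgraph, which (P4) excludes.

**Lemma 5.5.** W.h.p., for every batch U with at most ν wrong or missing guesses, Rules (C) and (R) determine X_t and λ(t) for all t ∈ U. They cost O(ε|U| log n + ε²n log n).

After the last batch, only the few non-regular states remain to be explored.

**Theorem 5.6.** For every side information Z, some successful learner has expected cost at most

$$H([\delta]\mid Z)+o(n\log n).$$

It uses no equivalence queries.

## 6 The Value of One or Multiple References

**Definition 6.1.** An *s-mutant* of 𝒮 keeps each target independently with probability s, and otherwise replaces it by an independent uniform state. Its states are then renamed by a uniformly random permutation.

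This is the "divert a transition" mutation of [1], applied at a fixed rate. We take Z to be the transition functions of the references. Their outputs in O and their initial states may be arbitrary, for example copied from 𝒮, because they fit into Y.

We say that the references have *rate* c if H([δ] | Z) = (c+o(1)) n log n. By Theorems 4.1 and 5.6, this is also the optimal expected cost.

For s ∈ [0,1], let x be the least solution in [0,1] of x = 1−s+sx^{2k−1}, and define

$$\beta(s)=k(1-x)(1+x^{2k-1})-(1-x^{2k}).$$

Let K contain each transition with probability s, independently of the others and of δ. Let Γ_K be the undirected multigraph on Q with an edge {q, q·i} for each (q,i) ∈ K. Its *cycle rank* is |K| − n plus its number of components.

**Lemma 6.2.** The expected cycle rank of Γ_K is (β(s)+o(1))n, and the expected number of components containing a cycle is o(n). We have β(s) = 0 for s ≤ 1/(2k−1), and β(s) > 0 otherwise.

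**Theorem 6.3.** Fix s ∈ [0,1] and r ≥ 1. Without references, the rate is k−1. For references that are mutated independently:

1. One s-mutant has rate k−1−β(s).
2. Two independently renamed s-mutants have rate k−1−2β(s)+β(s²).
3. With r independently renamed s-mutants, every successful learner has expected cost at least (k−1−rβ(s)−o(1)) n log n. In particular, their rate is k−1 if s ≤ 1/(2k−1).
4. If r s-mutants share one renaming, their rate is k−1−β(1−(1−s)^r).

By parts 3 and 4, references that are jointly worthless can become useful once the matching *between the references* is known.

AL# also accepts references over different alphabets. For these, the value depends only on how the alphabets overlap.

**Theorem 6.4.** Fix I₁,…,I_r ⊆ I. Let the references be the restrictions of 𝒮 to these alphabets, each with all n states and independently renamed. Join two inputs if some I_j contains both, and let κ be the number of components of this graph on I. Then the rate is κ−1.

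For example, the k references with one input each together contain every transition of 𝒮. They save nothing in the leading term.

## 7 Comparison with Adaptive L#

L# and AL# store their observations in a tree. They maintain a prefix-closed *basis* of nodes that are pairwise *apart*, that is, separated by observed outputs. The *frontier* consists of the other children of basis nodes. Both algorithms submit a hypothesis only when every basis node has all k children and every frontier node is apart from all basis nodes but one. The states of the hypothesis are the basis nodes.

**Theorem 7.1.** W.h.p. over 𝒮, every run of L# or AL# that returns a correct machine uses at least

$$(k-1-o(1))\,n\,(\log n+\log_k n)$$

inputs in its output queries and counterexamples. This holds for all references and all teachers.

Thus AL#, even with reference 𝒮, costs more than an optimal learner without references. For one s-mutant with s < 1, its cost asymptotically exceeds the optimum by a factor of at least

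$$\frac{(k-1)(1+1/\log k)}{k-1-\beta(s)}.$$

The denominator tends to 0 as s → 1.

## 8 Conclusion

For random permutation machines, a mutated reference is worth log n inputs for each independent cycle that it shares with the SUL. Obtaining this saving requires a learner that accepts predicted transitions without separating each of them from all alternatives.

**Future work.** Our learner computes posterior distributions by exhaustive search, and we do not know which rates are attainable in polynomial time. Its checking rule relies on inputs never merging states, so the upper bound does not cover uniformly random transition functions. A closed form for three or more independently renamed mutants also remains open.

## A Proofs of Sections 3 and 4

### Proof of Lemma 3.3

*(P1).* The expected number of cycles of length j in a random permutation is 1/j. Markov's inequality gives both bounds.

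*(P2).* Fix δ, a regular state q, a state q′ ≠ q, and ℓ ≤ D. We claim that

$$\Pr_\lambda[\lambda(q,a^\ell)=\lambda(q',a^\ell)]=|O|^{-\ell}.\tag{1}$$

It suffices to show that the ℓ edges {q·a^j, q′·a^j}, for 0 ≤ j < ℓ, form a forest. If q′ lies on another a-cycle, every q·a^j has degree one.

Otherwise, identify the cycle with ℤ_N so that q = 0 and q′ = c ≠ 0. The edges j → j+c have in- and out-degree at most one. A cycle among them would therefore be a whole coset of the subgroup generated by c, lying inside {0,…,ℓ−1}. This is impossible because ℓ ≤ N/2. This proves (1), and a union bound over n² pairs gives (P2).

*(P3).* Let A_i be the permutation matrix of input i. Friedman's theorem [16] states that, for fixed k ≥ 2 and ξ > 0, w.h.p. the matrix Σ_i(A_i+A_iᵀ) has norm at most 2√(2k−1)+ξ on vectors with sum zero.

Put P = k⁻¹Σ_i A_i. Since 2√(2k−1) < 2k, there is a constant γ > 0 with ⟨v,Pv⟩ ≤ (1−γ)‖v‖² for all such vectors v. Hence

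$$\|(v+Pv)/2\|^2\le(1-\gamma/2)\|v\|^2.$$

The matrix P is doubly stochastic, so this bound can be iterated. This gives (P3) for large C.

*(P4).* Any j given transitions all end in a given set of size v with probability at most (v/n)^j. So (P4) fails with probability at most

$$\sum_{1\le v\le n/\log n}\binom nv2^{kv}(v/n)^{(1+\theta)v}\le\sum_{v\ge1}\bigl(e2^k(\log n)^{-\theta}\bigr)^v=o(1).$$

Strong connectivity follows from (P3). For q ≠ q′, choose w such that q·w is regular. Then q′·w ≠ q·w, and (P2) separates these states. So 𝒮 is minimal.

Finally, H(δ) = k log n!. The class [δ] has at most (n−1)! elements, with equality when 𝒮 is connected. The formula for H([δ]) follows. ∎

### Proof of Theorem 4.1

Let ω be the learner's coins, and let A be the word of all outputs that it observes. For fixed (Z,Y,ω), the possible values of A form a prefix-free set over O. Hence the expected cost is at least H(A | Z,Y,ω).

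If 𝒮 is minimal and the result is correct, minimising the result gives [δ]. There are at most n^{kn} classes, so Fano's inequality yields H([δ] | A,Z,Y,ω) = o(n log n). Therefore

$$H(A\mid Z,Y,\omega)\ge H([\delta]\mid Z,Y,\omega)-o(n\log n)\ge H([\delta]\mid Z)-H(Y)-o(n\log n).$$

The last step uses the independence of ω from (δ,Z). ∎

## B Proofs of Section 5

We use Lemma 3.3 with θ = 1/(48hT).

### Proof of Lemma 5.1

By (P3), the ⌈6ε⁻¹ ln n⌉ states preceding a given regular state on its a-cycle contain no sample with probability at most n⁻³. Thus w.h.p. every regular state is named. It is reached by a sample word followed by O(ε⁻¹ log n) copies of a.

For each sample word w in turn, the learner sends wa^D. If the signature is not yet stored, it keeps sending a until that signature recurs.

For a regular sample, (P2) shows that the recurrence time is the cycle length. The learner then stores all signatures on the cycle. For a non-regular sample, the recurrence time is below log² n, and the learner stores only that signature.

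By (P1), these continuations cost at most n + log⁵ n in total. The words wa^D cost O(εn log n). ∎

### Proof of Lemma 5.2

We first show that w.h.p. the following holds.

(∗) For every j and all sets A, B of at least ηm cells, some cell of A is j-linked to some cell of B.

Fix an a-permutation satisfying (P1). The cells are determined by the bases, for which there are at most $n^{\log^2n}$ choices. Fix the bases, j, A and B.

Failure means that at least dηm given b-transitions all miss a given set of at least ηmh ≥ ηn/4 states. This has probability at most (1−η/4)^{dηm} ≤ e^{−2m}. A union bound over $6\cdot4^m n^{\log^2n}$ choices proves (∗).

At most |U|/T chains have T members, and at most f end in an exception. All other chains end for lack of a link. At each such end, consider the set B of cells that contain an unprocessed source. This set only shrinks.

Take the last such end with |B| ≥ ηm, if there is one. At this end and all earlier ones of this kind, the believed state lies in a cell with no link into this B. By (∗), there are fewer than ηm such cells, and hence at most ηmw such ends.

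After the first end with |B| < ηm, fewer than ηmw transitions remain. This accounts for at most ηmw+1 further ends. ∎

### Proof of Lemma 5.3

Condition on a value of W, which fixes the index set of X = (X_t). Give each t an independent uniform time τ_t ∈ [0,1), and place it in batch ⌊τ_t/ε⌋. Define

$$\varphi(y)=\sum_t\mathbb E_\tau\, H\bigl(X_t\mid (X_{t'})_{t'\ne t,\ \tau_{t'}<y}\bigr).$$

This function is nonincreasing, and φ(0) ≤ kn log(n+1). The chain rule, applied in the order of the times, gives ∫₀¹φ = H(X). The expectation in the lemma equals

$$\varepsilon\sum_{j=0}^{1/\varepsilon-1}\varphi(j\varepsilon)\le H(X)+\varepsilon\varphi(0).$$

Now average over W. The table X is a function of [δ] and the sample words, so H(X | W) ≤ H([δ] | W) ≤ H([δ] | Z). ∎

### Proof of Lemma 5.4

Call t *misleading* if X_t = ⊥, or if some named z ≠ X_t has the same outputs as X_t on $a^{\ell_t(z)}$.

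Given δ, Z and the coins, all names and all lengths ℓ_t(z) are fixed, while λ is still uniform. By (1), a transition with a named target is misleading with probability at most

$$\sum_z|O|^{-\ell_t(z)}\le n^{-\varepsilon}\sum_z\bigl(p_t(z)+1/n\bigr)\le2n^{-\varepsilon}.$$

By Markov's inequality, (P1) and Lemma 5.1, w.h.p. at most n^{1−ε/2} transitions are misleading.

Suppose that the learner really is at the source of a transition t that is not misleading. Since ℓ_t(X_t) ≤ log n + 2g ≤ D, it guesses correctly. This takes at most log(1/p_t(X_t)) + 2g + 1 inputs.

By induction along a chain, a chain without misleading members is entirely correct. The other chains contain at most ν transitions, and processing each takes at most D+1 inputs.

A correct believed state has the form q·ia^ℓ, where ℓ takes at most 1/ε+2 values. For fixed i and ℓ, this is injective in q. So Lemma 5.2 applies with w = 2hk(1/ε+2) and f = ν. It gives at most ε²|U| + O(ε³n) chains.

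Starting a chain costs O(ε⁻¹ log n), and each hop costs at most 8h ≤ g. Adding these costs gives the bound. ∎

### Proof of Lemma 5.5

A checking chain without wrong guesses passes. A chain with exactly one wrong guess does not. Indeed, the actual and believed states differ directly after that guess. From then on, both follow true transitions under the same word. Inputs are permutations, so the two states still differ at the end, and (P2) detects this.

Fix a group. Let F be the set of its wrongly guessed transitions that Rule (R) never queries, and suppose that F is nonempty.

A chain that meets F has passed. All its wrong guesses belong to F, since otherwise Rule (R) would have queried the whole chain. Hence it contains at least two members of F.

Call the part of a chain between two consecutive members of F a *stretch*. Each j gives at least |F|/2 stretches, so there are at least 3|F| in total. Let G be the set of group members that lie strictly inside some stretch. Their guesses are correct, and |F|+|G| ≤ 6T|F|.

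A stretch with c inner members has c+1 hops. Thus the stretches contain at least |G|+3|F| hops. These hops use distinct portals: a portal determines j and the cell where its hop starts, and that cell contains only one guess of the group.

For each t ∈ F ∪ G, take two a-paths:

- the cell of its source, together with the predecessor of that cell;
- the cell of its guess, together with the successor of that cell.

Let V be the union of these paths. Then |V| ≤ 48hT|F| ≤ n/log n. The set V contains both ends of the following transitions:

- at least |V| − 2(|F|+|G|) a-transitions, since only the last state of a path can leave V under a;
- at least |G|+3|F| portals;
- the |G| members of G, which are neither a-transitions nor portals.

The total is at least |V|+|F| ≥ (1+θ)|V|, contradicting (P4). So every wrong guess is queried.

A transition that is never queried therefore lies only in chains without wrong guesses. It was really traversed in these chains, so its output is known too.

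It remains to bound the cost. Correct guesses with the same input are distinct, so Rule (C) makes at most 2ν direct queries. Rule (R) only queries chains that contain a wrong guess, so it makes at most 6Tν.

By Lemma 5.2 with w = 1 and f = 0, the number of checking chains is at most

$$6|U|/T+24hk(2\eta m+1)=O(\varepsilon^2|U|+\varepsilon^4n).$$

Each costs O(ε⁻¹ log n). ∎

### Proof of Theorem 5.6

By induction using Lemmas 5.4 and 5.5, w.h.p. all batches are learned correctly.

The learner then explores the non-regular states breadth first, starting from the transitions with X_t = ⊥. By strong connectivity, this reaches all of them. Regular states are recognised by their signatures.

To decide whether words u and u′ reach the same state, the learner draws lazy words w until q₀·uw is regular. Each attempt succeeds with probability at least 1/4, by (P1) and (P3). It then compares the signatures after uw and u′w. This test is exact, because w acts injectively. It also locates q₀. By (P1), the exploration has polylogarithmic expected cost, so w.h.p. it costs at most n.

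Summing over the naming phase, the portals and the 1/ε batches, the cost is w.h.p. at most

$$\sum_t\log(1/p_t(X_t))+O(\varepsilon n\log n).$$

On the same event it is at most C′n log n for a constant C′, since a guess takes at most D+1 inputs. Let the learner abort if it would exceed this budget or if a step is undefined. The failure event then adds o(n log n) to the expectation.

By Lemma 5.3, the expected cost is at most H([δ] | Z) + O(εn log n). Letting ε tend to 0 sufficiently slowly with n completes the proof. ∎

## C Proofs of Section 6

### Proof of Lemma 6.2

Reveal a neighbourhood of fixed radius around a state, following transitions in both directions. Each step meets an earlier state with probability O(1/n). So w.h.p. this neighbourhood is a ball in the 2k-regular tree.

Keep each edge of that tree with probability s. By the extinction equation for branching processes, x is the probability that a given edge at a vertex does not start an infinite kept path. Also, x = 1 if and only if (2k−1)s ≤ 1.

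A vertex lies in an infinite component with probability 1−x^{2k}. An edge is kept and lies in an infinite component with probability

$$s(1-x^{4k-2})=(1-x)(1+x^{2k-1}).$$

Fix L. The expected number of vertices of Γ_K in components that have a cycle and fewer than L vertices is o(n). At most n/L components have L or more vertices. Up to an expected error of n/L+o(n), the cycle rank is therefore the number of edges minus the number of vertices in these large components.

Membership in a large component is determined by a neighbourhood of fixed radius. Letting first n and then L tend to infinity proves both expectation claims.

The claim about the sign follows from the identity

$$\beta(s)=\frac{1-x}{2}\sum_{j=1}^{2k-2}(1-x^j)(1-x^{2k-1-j}).\qquad∎$$

### Proof of Theorem 6.3

We first relate mutual information to cycle rank.

**Lemma C.1.** Let K be as in Lemma 6.2. Let G, G′ : Q×I → Q be random functions that both agree with δ on K, and suppose that

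$$H(G,G')\ge(2-s)kn\log n-O(n).$$

Let R be G′ renamed by an independent uniform permutation π. Then MI(G;R) = (β(s)+o(1)) n log n.

*Proof.* Given G′, we can describe G by K and the entries outside K. So H(G | G′) ≤ (1−s)kn log n + O(n). Every table has entropy at most kn log n, and H(R) ≥ H(G′). The assumption therefore gives

$$H(R)=kn\log n-O(n),\qquad H(G'\mid G)\ge(1-s)kn\log n-O(n).\tag{2}$$

*Lower bound.* Let A be the union of the components of Γ_K that contain a cycle, and let e(A) be their number of edges. Given G, describe R by three things: K, the restriction of π to A, and the kn−e(A) entries not yet determined. Thus

$$H(R\mid G)\le\bigl(kn-\mathbb E[e(A)-|A|]\bigr)\log n+O(n).$$

The difference e(A)−|A| is the cycle rank minus the number of components in A. Lemma 6.2 and (2) give the lower bound.

*Upper bound.* Let d_q be the in-degree of q in R. There are at most 2^{(k+1)n} in-degree sequences, and (kn)!/∏_q d_q! tables have a given sequence. Hence (2) implies 𝔼 Σ_q log d_q! = O(n).

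Fix G, R and K, and let c be the number of components of Γ_K. To reconstruct π, choose the image of one state in each component, and then traverse a spanning forest. Following a transition forwards determines the next image. Following one backwards, from a state with image q, requires choosing a transition of R into q that was not chosen before.

Along any such run, the product of the numbers of options is at most n^c ∏_q d_q!. This also bounds the number of candidates for π. Since H(K) = O(n), we obtain

$$H(\pi\mid G,R)\le\mathbb E[c]\log n+O(n).$$

Together with (2), this gives

$$H(R\mid G)=H(G'\mid G)+\log n!-H(\pi\mid G,R)\ge\bigl(kn-(skn-n+\mathbb E[c])\bigr)\log n-O(n).$$

The inner bracket is the expected cycle rank. Lemma 6.2 and (2) give the upper bound. ∎

In all four parts of the theorem, the distribution of Z given δ depends only on [δ]. Hence

$$H([\delta]\mid Z)=(k-1+o(1))\,n\log n-\mathrm{MI}(\delta;Z).\tag{3}$$

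Let G_j and R_j be the transition function of the j-th mutant before and after renaming. Let K_j be its set of kept transitions.

*Part 1.* We have H(δ) = kn log n − O(n) and H(G₁ | δ) ≥ H(G₁ | δ,K₁) = (1−s)kn log n. Apply Lemma C.1 to δ and G₁.

*Part 2.* The mutants are independent given δ, so

$$\mathrm{MI}(\delta;R_1,R_2)=\mathrm{MI}(\delta;R_1)+\mathrm{MI}(\delta;R_2)-\mathrm{MI}(R_1;R_2).$$

By symmetry, the distribution of R₂ given G₁ is unchanged when G₁ is renamed. Thus MI(R₁;R₂) = MI(G₁;R₂).

As in Part 1, H(δ,G₁,G₂) ≥ (3−2s)kn log n − O(n). Describing K₁, K₂ and the entries outside their union gives H(δ | G₁,G₂) ≤ (1−s)²kn log n + O(n). Subtracting,

$$H(G_1,G_2)\ge(2-s^2)kn\log n-O(n).$$

Lemma C.1 with K = K₁ ∩ K₂ now gives MI(G₁;R₂) = (β(s²)+o(1)) n log n.

*Part 3.* Conditional independence gives MI(δ;Z) ≤ Σ_j MI(δ;R_j). Apply Part 1, equation (3) and Theorem 4.1.

*Part 4.* Form a table R by taking each entry from the first mutant that kept it, or from the first mutant if none did. This is the transition function of a mutant with parameter 1−(1−s)^r.

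Let Π record, in the new state names, which mutants kept which transitions. Then H(Π) = O(n). The pair (Z,Π) determines R. Conversely, Z is obtained from (R,Π) by filling in independent uniform entries. So MI(δ;Z,Π) = MI(δ;R,Π). It follows that MI(δ;Z) and MI(δ;R) differ by O(n), and Part 1 applies. ∎

### Proof of Theorem 6.4

Let J₁,…,J_κ be the components. Let U_c be the restriction of δ to J_c, up to arbitrary renaming, and put U = (U₁,…,U_κ). The U_c are independent, and

$$H(U_c)=(|J_c|-1+o(1))\,n\log n.$$

For |J_c| ≥ 2, this follows from Lemma 3.3, since specifying an initial state costs at most log n. For |J_c| = 1, the class is a partition of n and has entropy O(n).

The distribution of Z given δ depends only on U. Conversely, suppose that two references share an input i. The true correspondence between their states is determined by the image of one state on each i-cycle. The expected number of these cycles is O(log n), so H(U | Z) = O(log² n).

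Therefore MI(δ;Z) = MI(U;Z) = (k−κ+o(1)) n log n. Equation (3) holds here too and gives the rate κ−1. ∎

## D Proof of Section 7

### Proof of Theorem 7.1

Fix ε ∈ (0,1). We first show that w.h.p. no prefix-closed set V with t ≤ (1−ε) log n nonempty words separates a state of 𝒮 from all other states.

Fix V and a state q, and reveal the transitions and outputs used by V from q. Then perform ⌈n^{1−ε/2}⌉ trials, each revealing V from a state not seen before.

Given the past, a trial meets only distinct unseen states with probability at least 1/2. Its t outputs are then fresh. They agree with those from q with probability |O|^{−t} ≥ n^{ε−1}. So all trials fail with probability at most exp(−n^{ε/2}/2). There are only n^{O(1)} pairs (V,q), and a union bound proves the claim.

Now consider the final observation tree. Since 𝒮 is minimal and the hypothesis is correct, the basis contains exactly one node for each state of 𝒮. The frontier thus has f = (k−1)n+1 nodes.

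Each frontier node is apart from n−1 basis nodes. The words observed below it therefore separate its state from all others. By the claim, its subtree has more than (1−ε) log n edges.

The access sequences of the frontier nodes form a prefix-free set over I, so their total length is at least f log_k f. Every query or counterexample passes through at most one frontier node. The total number of inputs is therefore at least

$$f\log_k f+f(1-\varepsilon)\log n.$$

Letting ε tend to 0 sufficiently slowly proves the theorem. ∎
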